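# The Computational Hardness of Sensitivity Analysis for Matched Observational Studies with Continuous Exposures and Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity analysis of a matched observational study reports the largest $p$-value that an unmeasured confounder of a given strength could produce. Under Rosenbaum's dose model, Zhang, Small and Heng (2024) found this value in closed form for binary outcomes. They stated that the problem is NP-hard for continuous outcomes, but gave no reduction. We prove hardness and identify limits to it, for every fixed sensitivity parameter $\Gamma>1$.

First, suppose that the confounder acts on the dose $z$ through the link $|z|$ or $z^2$. It is then NP-hard to tell whether the worst-case $p$-value of the permutational t-test on $N$ units is below $\exp(-N^{1-\varepsilon})$ or above $1-\exp(-N^{1-\varepsilon})$, even when set sizes and doses are at most $N^{\varepsilon}$. The same holds for the identity link with a non-monotone dose score. In these settings, unless P = NP, every polynomial-time upper bound is sometimes nearly one when the truth is nearly zero.

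Second, for the identity link and the t-test, we prove two results that require exponentially fine precision. The large-sample limit of the worst-case $p$-value is NP-hard to compute when set sizes and doses are unrestricted. The normal-approximation program is NP-hard even with sets of at most six units and doses in $[0,1]$.

Third, when link values are bounded, the attainable means and variances can be approximated to inverse-polynomial accuracy in quasi-polynomial time, whatever the set sizes. The first result therefore cannot hold in that case unless NP has quasi-polynomial algorithms.

## 1 Introduction

### 1.1 Motivating example

Zhang et al. (2024) studied childhood lead exposure and juvenile delinquency in a matched cohort. The outcome was binary, and they showed that the least favorable confounder is then the outcome itself. An investigator who turns to a continuous outcome, such as bone mineral density (Zhang and Heng, 2024), must search for the least favorable confounder.

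A small example shows why this search can be difficult. Take one matched set with doses $(0,0,1,D,D,D+1)$ and outcomes $(0,0,1,2,2,3)$, and let $\Gamma=2$. When $D$ is large, a negligible difference in the confounder keeps the three large doses with the three large outcomes. The rest of the confounder's range must be divided between the two triples, as $d_1+d_2=\log 2$.

A triple that receives $d$ pairs its highest dose with its highest outcome with probability $e^d/(2+e^d)$. Giving everything to either triple makes the two probabilities sum to $0.833$, whereas an even division gives $0.828$. The confounder thus faces a discrete choice. We show that many such choices can encode an NP-complete problem.

### 1.2 Previous literature and our contributions

With a binary exposure, the search reduces to ordered binary confounders (Rosenbaum and Krieger, 1990), and it separates asymptotically across matched sets (Gastwirth et al., 2000; Rosenbaum, 2018). With doses, matched pairs have an explicit solution (Rosenbaum, 1989). Chiu and Kang (2025) reduce the search to binary confounders in contingency tables, under a model whose dose link takes two values.

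For continuous outcomes, Zhang et al. (2024, Section 5) exhibited a worst-case confounder that is not binary. They then rewrote the problem as a signomial program and concluded that it is NP-hard in general. Membership in a hard class of programs does not establish hardness, and we know of no reduction for this problem. They also asked for a conservative but computationally feasible analysis. Zhang and Heng (2024) gave one based on a linear relaxation with a variable for every permutation within a set.

Table 1 summarizes our results. Theorem 1 is the main one. It goes beyond the hardness of exact computation and shows that, in its settings, no polynomial-time upper bound can be informative on all data sets.

**Table 1.** Results for a fixed $\Gamma>1$ and $N$ units.

| Link and statistic | Set size | Doses | Result |
|---|---|---|---|
| Link $\lvert z\rvert$ or $z^2$ with the t-test; identity link with a non-monotone score | $\le N^\varepsilon$ | $\le N^\varepsilon$ in absolute value | Telling a $p$-value near 0 from one near 1 is NP-hard (Theorem 1) |
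| Identity link, t-test | Unrestricted | Unrestricted | The limiting $p$-value is NP-hard (Theorem 2) |
| Identity link, t-test | $\le6$ | In $[0,1]$ | The exact normal-approximation program is NP-hard (Theorem 3) |
| Any link, polynomially bounded scores and outcomes | Unrestricted | Bounded link values | Moments are approximable in quasi-polynomial time (Theorem 4) |

Several ingredients come from elsewhere. The hardness of dividing a budget among S-shaped utilities is known (Srivastava and Bullo, 2014; Udell and Boyd, 2014), and Theorem 2 realizes such a problem inside the dose model. Theorem 3 uses the tangent bound on a standard deviation that underlies Rosenbaum (2018). Theorem 4 combines a theorem of Barvinok (2017) with enumeration of moments in the manner of Daskalakis and Papadimitriou (2015).

## 2 Review and Preliminary Results

### 2.1 Notation and the sensitivity model

There are $I$ independent matched sets, of sizes $n_i$, with $N=\sum_i n_i$. Set $i$ has doses $z_{i1},\dots,z_{in_i}$. Under Fisher's sharp null its outcomes $r_{i1},\dots,r_{in_i}$ are fixed, and unit $j$ receives the dose $Z_{ij}=z_{i\pi(j)}$ for a random permutation $\pi$. With $\gamma=\log\Gamma$ and unmeasured confounders $u_{ij}\in[0,1]$, the model is

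$$
\mathrm{pr}_u(\pi)\ \propto\ \exp\Big\{\gamma\sum_j u_{ij}\,\phi(z_{i\pi(j)})\Big\}. \tag{1}
$$

The known function $\phi$ is the *link*. The default is $\phi(z)=z$, but Zhang et al. (2024, Section 2.2) allow any link, including non-monotone ones. A U-shaped link describes a confounder that pushes units toward extreme doses.

We consider statistics $T=\sum_{i,j}m(Z_{ij})\,r_{ij}$, where $m$ is a *dose score*. They belong to the classes studied by Zhang et al. (2024, Section 5) and Zhang and Heng (2024). The permutational t-test has $m(z)=z$.

Let $t$ be the observed value of $T$, and let $\mu_u$ and $\sigma_u^2$ be its mean and variance. The worst-case $p$-value and its normal approximation are

$$
\bar p=\max_u\ \mathrm{pr}_u(T\ge t),\qquad \tilde p=\max_u\Big\{1-\Phi\Big(\frac{t-\mu_u}{\sigma_u}\Big)\Big\}.
$$

At level $\alpha$, the program of Zhang et al. (2024) asks whether

$$
\min_u\ \{(t-\mu_u)^2-\kappa^2\sigma_u^2\}\le0, \tag{2}
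$$

where $\kappa^2$ is the $1-\alpha$ quantile of $\chi^2_1$.

Throughout, $\Gamma>1$ and $\alpha\in(0,1)$ are fixed rational numbers, and data are rational numbers written in binary. We call a task NP-hard if a polynomial-time algorithm for it would give P = NP. For a single set we drop the index $i$ and write $\mu^*=\max_u\mu_u$.

### 2.2 Widely separated doses share one budget

**Lemma 1.** *Suppose that each log-weight of a distribution on a finite set changes by at most $\epsilon$. Then the expectation of a function with values in an interval of length $W$ changes by at most $W\epsilon$.*

*Proof.* Interpolate the log-weights linearly. The derivative of the expectation is the covariance of the function with the change in log-weight, which is at most $W\epsilon$ in absolute value. ∎

Apply this to $T$ and $T^2$. The moments of a set are Lipschitz in $u$ and in its link values, scores and outcomes, with a constant polynomial in $n$ and in the largest absolute input. We may therefore construct real-valued data with ties, and afterwards round the data and break the ties.

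Now split the doses of one set into blocks $1,\dots,B$. Suppose that link values within a block differ by at most $\Delta$, and that those in block $\ell+1$ exceed those in block $\ell$ by at least $G$.

In the *budget problem*, we partition the units into groups $J_1,\dots,J_B$ having the sizes of the blocks. We also choose $x\in\mathbb R^n$ with

$$
\sum_\ell d_\ell\le\gamma,\qquad d_\ell=\max_{j\in J_\ell}x_j-\min_{j\in J_\ell}x_j .
$$

The doses of block $\ell$ are then allocated within $J_\ell$ according to (1), with $x_j$ in place of $\gamma u_j$, independently across blocks. Let $V$ be the largest expectation of $T$ obtainable in this way.

**Lemma 2.** *Suppose that $|T|\le H$, and that $T$ varies by at most $W$ among allocations inducing the same partition. For $0<\eta\le\gamma/B$,*

$$
|\mu^*-V|\le WnB\Delta\eta+2Hn^2e^{-\eta G}.
$$

Proofs not given in the main text are in Appendix A.

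## 3 Hardness of Approximating the Worst-Case $p$-Value

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and any one of the following settings:*

*(a) the link is $|z|$ or $z^2$, and the score is $z$ or $\mathbb 1\{z>0\}$;*

*(b) the link is $z$, and the score, which need not be monotone, is part of the input.*

*It is NP-hard to distinguish*

$$
\bar p\le\exp(-N^{1-\varepsilon})\qquad\text{from}\qquad \bar p\ge1-\exp(-N^{1-\varepsilon}).
$$

*The same holds for $\tilde p$. Both statements remain true when the set sizes and the absolute values of all doses, scores and outcomes are at most $N^\varepsilon$, every number has $O(\log N)$ binary digits, and no set contains tied doses or tied outcomes.*

The proof rests on the identity

$$
2\sum_j r_j\hat r_j=\sum_j r_j^2+\sum_j\hat r_j^2-\sum_j(r_j-\hat r_j)^2,
$$

where $\hat r_j$ is, up to a small error, the expected score of unit $j$. We arrange that the budget forces $\sum_j\hat r_j^2\le\sum_jr_j^2$. Near equality is possible only if each block receives almost none of the budget or almost exactly a prescribed share. The expectation of $T$ can then approach $\sum_jr_j^2$ only if some choice of blocks makes the expected scores reproduce the multiset of outcomes. Finding that choice is a numerical matching problem.

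The theorem limits what a conservative analysis can guarantee.

**Corollary 1.** *In the settings of Theorem 1, unless P = NP, every polynomial-time procedure that returns an upper bound for $\bar p$ returns at least $1-\exp(-N^{1-\varepsilon})$ on infinitely many studies with $\bar p\le\exp(-N^{1-\varepsilon})$.*

*Proof.* Otherwise its output would distinguish the two cases, apart from finitely many inputs. ∎

Much smaller sets suffice under the exponential time hypothesis, by which 3-SAT on $v$ variables has no $2^{o(v)}$-time algorithm (Impagliazzo and Paturi, 2001).

**Corollary 2.** *Under that hypothesis, there is a constant $C$ for which the following holds in the settings of Theorem 1. No polynomial-time algorithm distinguishes $\bar p\le\exp(-N/\log^CN)$ from $\bar p\ge1-\exp(-N/\log^CN)$, even when the set sizes and the absolute values of the data are at most $\log^CN$.*

## 4 Hardness for the Permutational t-Test Under the Identity Link

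In Theorem 1 the score is not a monotone function of the link. We now take $\phi(z)=m(z)=z$. The next two results are weaker, because their reductions distinguish quantities whose difference is exponentially small in the input length.

**Theorem 2.** *Let $\phi(z)=m(z)=z$. Given one matched set and a rational $\tau\ne\mu^*$, it is NP-hard to decide whether $\mu^*>\tau$.*

Consider a study of $I$ copies of this set, with $t/I\to\tau$. By Chebyshev's inequality, $\bar p\to1$ if $\mu^*>\tau$, and $\bar p\to0$ if $\mu^*<\tau$. Thus the large-sample limit of the sensitivity analysis is itself NP-hard to compute.

Program (2) is hard even for small sets and bounded data.

**Theorem 3.** *Let $\phi(z)=m(z)=z$. Deciding (2) is NP-hard, even when every set has two or six units, all doses lie in $[0,1]$, and all outcomes lie in $[-1,1]$.*

Here the objective is an explicit formula at each $u$, so the difficulty lies entirely in the optimization.

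## 5 Limits on Hardness With Bounded Links or Bounded Sets

The growth of the link values and of the set sizes in Theorem 1 is necessary, under standard complexity assumptions.

**Theorem 4.** *Fix $C_0$, and suppose that scores and outcomes are at most $N^{C_0}$ in absolute value. For $0<\epsilon<1/2$, a deterministic algorithm computes a finite list within Hausdorff distance $\epsilon$ of $\{(\mu_u,\sigma_u^2):u\in[0,1]^N\}$. Apart from reading the input, its running time is*

*(i) $\exp\{O(\log^7(N/\epsilon))\}$ if all link values lie in $[-C_0,C_0]$;*

*(ii) polynomial in $N/\epsilon$ if all $n_i\le C_0$ and all link values lie in $[-N^{C_0},N^{C_0}]$.*

Part (ii) is a routine grid search. Part (i) allows sets of any size and needs no monotonicity. In either case the list determines $\tilde p$ to inverse-polynomial accuracy, provided that $\min_u\sigma_u^2\ge N^{-C_0}$. The hardness in Theorem 3 is therefore a matter of precision.

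**Corollary 3.** *For data with $O(\log N)$ binary digits, the two cases for $\bar p$ in Theorem 1 can be distinguished in quasi-polynomial time if the link values are bounded, and in polynomial time if the set sizes are bounded.*

*Proof.* For some $Q=N^{O(1)}$, every value of $T$ is a multiple of $1/Q$ in $[-Q,Q]$. If $\bar p\ge1-\exp(-N^{1-\varepsilon})$, then $\max_u\mu_u\ge t-o(1/Q)$. If $\bar p\le\exp(-N^{1-\varepsilon})$, then $\max_u\mu_u\le t-1/Q+o(1/Q)$. Apply Theorem 4 with $\epsilon=1/(4Q)$. ∎

## 6 Discussion

The NP-hardness asserted by Zhang et al. (2024) holds for their program as written. It also holds in a form that survives every nontrivial additive approximation, provided that sets and doses grow and the score is not monotone in the link. These are worst-case statements about a prescribed statistic. They do not preclude good performance on typical data, or the use of a different test.

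Two questions remain. First, we have not determined whether Theorem 1 holds for the identity link with an increasing score, where Theorems 2 and 3 give hardness only at exponential precision. Second, we do not know whether Theorem 4(i) can be improved to polynomial time.

## Appendix A: Technical Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on the input.

### A.1 Proof of Lemma 2

Put $\theta=\gamma u$. Call a pair of units $(j,k)$ *inverted* if $\theta_j\ge\theta_k+\eta$ and $j$ receives a dose from an earlier block than $k$. Exchanging their doses is an injective map that multiplies the probability by at least $e^{\eta G}$. Hence some pair is inverted with probability at most $n^2e^{-\eta G}$.

Given the partition induced by the allocation, the blocks are independent and each follows (1). Within a block, shifting all the $\theta_j$ or all the link values by a constant has no effect. We shift both to have minimum zero. Changing each $\theta_j$ by at most $B\eta$ then changes each log-weight by at most $nB\Delta\eta$. By Lemma 1, the conditional expectation changes by at most $WnB\Delta\eta$.

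For the upper bound, consider a partition with no inverted pair. It satisfies $\max_{J_\ell}\theta<\min_{J_{\ell+1}}\theta+\eta$, so the ranges of $\theta$ over the groups sum to at most $\gamma+B\eta$. Multiplying the shifted values by $\gamma/(\gamma+B\eta)$ makes them feasible for the budget problem and moves each by at most $B\eta$. Its conditional expectation is therefore at most $V+WnB\Delta\eta$. The other partitions add at most $2Hn^2e^{-\eta G}$.

For the lower bound, take a feasible partition and a feasible $x$, shifted to have minimum zero in each group. Multiply $x$ by $1-B\eta/\gamma$. Place the groups in order inside $[0,\gamma]$, with gaps $\eta$ between them. Every other partition contains an inverted pair, and the same two error bounds apply. ∎

### A.2 Proof of Theorem 1 and Corollary 2

We first prove two lemmas.

**Lemma 3.** *Let $f(x)$ be $\tanh^2x$ or $e^x/(2+e^x)-1/3$. Then $f(x)/x$ has a unique maximizer $\xi>0$, which is computable to $b$ bits in time polynomial in $b$. With $\lambda=f(\xi)/\xi$,*

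$$
h(x):=\lambda x-f(x)\ge c\,\min\{1,x,|x-\xi|\}^2\qquad(x\ge0).
$$

*Proof.* Both functions are bounded, increasing and zero at the origin. Their second derivatives are positive before a single inflection point and negative after it.

The function $xf'(x)-f(x)$ starts at zero and has derivative $xf''(x)$. It is eventually negative, because $f(x)/x\to0$. It therefore has one positive zero $\xi$, and $f''(\xi)<0$. This zero is simple and can be found by bisection.

The function $h$ vanishes only at $0$ and $\xi$ and tends to infinity. Since $h'(0)>0$ and $h''(\xi)>0$, the bound follows. ∎

**Lemma 4.** *Choose $M$ of $2M$ units with probability proportional to $\exp(\sum_{j\text{ chosen}}x_j)$, and let $p_j$ be the inclusion probabilities. Put $s_j=\tanh\{(x_j+x_0)/2\}$, where $x_0$ makes $\sum_js_j=0$. Then*

$$
\sum_j|2p_j-1-s_j|\le2\sqrt{M\log(2M+1)}.
$$

*Proof.* The distribution is that of independent Bernoulli variables with means $q_j=(1+s_j)/2$, conditioned on their sum being $M$. When a sum of independent Bernoulli variables has an integer mean, that integer is its mode (Darroch, 1964). The conditioning event thus has probability at least $1/(2M+1)$.

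Consequently the relative entropy of the conditional law with respect to the product law is at most $\log(2M+1)$. Superadditivity of relative entropy and Pinsker's inequality give $2\sum_j(p_j-q_j)^2\le\log(2M+1)$. Apply the Cauchy–Schwarz inequality. ∎

We reduce from Numerical Matching with Target Sums. The input consists of three lists $a,b,g$, each containing $k$ integers in $[1,L]$. The question is whether $b$ and $g$ can be reordered so that $a_p+b_p=g_p$ for every $p$. This is NP-complete even when $L$ is polynomial in $k$ (Garey and Johnson, 1979, problem SP17).

Below, "polynomial" means polynomial in $k+L$. Take $\xi,\lambda,h$ from Lemma 3 with $f=\tanh^2$. Put $\rho=\tanh\xi$, so that $\lambda\xi=\rho^2$.

**Step 1: A problem about multisets.** Create $B=k^2$ blocks $\ell=(p,q)$, numbered in any order, with

$$
w_\ell=a_p+b_q,\qquad v_\ell=b_q-a_p+2L\in[1,3L].
$$

For a set $S$ of blocks, define a multiset $\mathcal R(S)$ of $2B$ integers. Each $\ell\in S$ contributes $w_\ell-v_\ell$ and $w_\ell+v_\ell$. Every other block contributes $w_\ell$ twice.

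If $g$ is not contained in the multiset of the $w_\ell$, answer no. Otherwise remove $g$ from that multiset. Let $\mathcal R$ consist of two copies of what remains, together with the $k$ numbers $2a_p-2L$ and the $k$ numbers $2b_q+2L$.

We have

$$
w_\ell-v_\ell=2a_p-2L\le0,\qquad 2\le w_\ell\le2L,\qquad w_\ell+v_\ell=2b_q+2L>2L.
$$

Comparing these three ranges separately shows that $\mathcal R(S)=\mathcal R$ exactly when the values $a_p$, $b_q$ and $a_p+b_q$ over $(p,q)\in S$ form the multisets $a$, $b$ and $g$. Such an $S$ exists if and only if the answer is yes.

Put

$$
\Lambda=\tfrac12\sum_{y\in\mathcal R}y^2-\sum_\ell w_\ell^2 .
$$

If $\mathcal R(S)=\mathcal R$, then $\Lambda=\sum_{\ell\in S}v_\ell^2>0$. We may therefore assume $\Lambda>0$.

**Step 2: The matched set.** Let $M$ and $G$ be integers to be chosen. The outcomes are $M$ copies of $\mathcal R$, so $n=2BM$ and $|r_j|\le4L$. Put

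$$
\delta_\ell=\frac{4\xi\Lambda}{\gamma v_\ell^2},
$$

and let $\Delta$ be a polynomial integer bound for the $\delta_\ell$. Put $Y=\{B(G+\Delta)\}^2$.

Block $\ell$ has $M$ *low* doses with link value $y_\ell=Y+(\ell-1)(G+\Delta)$, and $M$ *high* doses with link value $y_\ell+\delta_\ell$. All link values lie in $[Y,2Y]$. The *ideal scores* of the low and high doses are $w_\ell-v_\ell/\rho$ and $w_\ell+v_\ell/\rho$. Let $U=O(L)$ be an integer bounding their absolute values.

In setting (b), use the link values as doses and the ideal scores as scores.

In setting (a), the link is $|z|^e$ with $e\in\{1,2\}$, and a link value $y$ allows either dose $\pm y^{1/e}$. An increasing affine change of score does not affect $\bar p$ or $\tilde p$. We therefore analyze the score $Uz/Y^{1/e}$ in place of $z$, and $U\operatorname{sign}(z)$ in place of $\mathbb 1\{z>0\}$. For each collection of $M$ doses with a common link value, choose the signs so that their average score is within $4U/M$ of the ideal score. This is possible because the attainable averages span $[-U,U]$ with spacing at most $4U/M$.

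In every setting the scores are bounded by $2U$, regardless of $G$.

**Step 3: The budget problem.** Fix a feasible partition and a feasible $x$. For $j\in J_\ell$, define $s_j$ by applying Lemma 4 to the numbers $\delta_\ell x_j$ in that group, and put

$$
\hat r_j=w_\ell+v_\ell s_j/\rho .
$$

Doses with equal link values are exchangeable. If unit $j$ receives a high dose with probability $p_j$, its expected score is thus within $4U/M$ of $w_\ell+v_\ell(2p_j-1)/\rho$. By Lemma 4,

$$
\Big|E(T)-\sum_jr_j\hat r_j\Big|\le E_M:=CBL^2\sqrt{M\log(2M+1)}. \tag{3}
$$

Suppose that the answer is yes, with $\mathcal R(S)=\mathcal R$. To a block $\ell\in S$, give $M$ units with outcome $w_\ell-v_\ell$ and $x_j=0$, and $M$ units with outcome $w_\ell+v_\ell$ and $x_j=\gamma v_\ell^2/\Lambda$. To any other block, give $2M$ units with outcome $w_\ell$ and $x_j=0$.

The ranges sum to $\gamma$. We have $s_j=\pm\rho$ in the blocks of $S$ and $s_j=0$ elsewhere, so $\hat r_j=r_j$ for every $j$. Hence

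$$
V\ge\sum_jr_j^2-E_M. \tag{4}
$$

**Step 4: An upper bound when the answer is no.** Take any feasible partition and $x$. Within block $\ell$, let $\langle\cdot\rangle$ denote the average, so that $\langle s\rangle=0$. Write

$$
s_+=\max_j s_j=\tanh\beta_+,\qquad s_-=-\min_j s_j=\tanh\beta_- .
$$

Then $\beta_\pm\ge0$ and $\beta_++\beta_-=\delta_\ell d_\ell/2$. Define $e_\ell=\lambda(\beta_++\beta_-)/2-\langle s^2\rangle$. Expanding, as in Bhatia and Davis (2000), gives

$$
e_\ell=\tfrac12\{h(\beta_+)+h(\beta_-)\}+\tfrac12(s_+-s_-)^2+\big\langle(s_+-s)(s+s_-)\big\rangle, \tag{5}
$$

in which every term is nonnegative.

By the choice of $\delta_\ell$, we have $(v_\ell/\rho)^2\lambda(\beta_++\beta_-)/2=\Lambda d_\ell/\gamma$. Since $\sum_\ell d_\ell\le\gamma$ and $v_\ell/\rho\ge1$,

$$
\sum_j\hat r_j^2\le2M\Big(\sum_\ell w_\ell^2+\Lambda-\sum_\ell e_\ell\Big)=\sum_jr_j^2-2M\sum_\ell e_\ell .
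$$

It follows that

$$
\sum_jr_j\hat r_j\le\sum_jr_j^2-M\mathcal E,\qquad \mathcal E=\sum_\ell e_\ell+\frac1{2M}\sum_j(r_j-\hat r_j)^2. \tag{6}
$$

We claim that each block admits a vector $\tilde s$ with

$$
\langle|s-\tilde s|\rangle\le C\sqrt{e_\ell},
$$

which is either zero or has $M$ entries $\rho$ and $M$ entries $-\rho$.

If $e_\ell$ exceeds a fixed small constant, take $\tilde s=0$. Otherwise (5) and Lemma 3 place both $s_+$ and $s_-$ within $C\sqrt{e_\ell}$ of a common value $\omega\in\{0,\rho\}$. The last term of (5) gives $\langle\min(s_+-s,\,s+s_-)\rangle\le\sqrt{e_\ell}$. Rounding each $s_j$ to the nearer of $\pm\omega$ therefore has average error at most $C\sqrt{e_\ell}$.

Since $\langle s\rangle=0$, the rounded vector has mean at most $C\sqrt{e_\ell}$ in absolute value. Reversing just enough signs to balance it adds at most that absolute mean to the average error. This proves the claim.

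Let $S$ be the set of blocks with $\tilde s\ne0$, and put $\tilde r_j=w_\ell+v_\ell\tilde s_j/\rho$. These integers form $M$ copies of $\mathcal R(S)$. As the answer is no, $\mathcal R(S)\ne\mathcal R$, so $\tilde r_j\ne r_j$ for at least $M$ units. The Cauchy–Schwarz inequality now gives

$$
\begin{aligned}
M&\le\sum_j|r_j-\hat r_j|+\sum_j|\hat r_j-\tilde r_j|\\
&\le2M\sqrt{B\mathcal E}+CML\sum_\ell\sqrt{e_\ell}\ \le\ CML\sqrt{B\mathcal E}.
\end{aligned}
$$

Thus $\mathcal E\ge c/(BL^2)$. By (3) and (6),

$$
V\le\sum_jr_j^2-\frac{cM}{BL^2}+E_M. \tag{7}
$$

**Step 5: From one set to a study.** Choose a polynomial $M$ large enough that the bounds (4) and (7) differ by at least 10. We can then compute an integer $\tau$ such that $V\ge\tau+4$ if the answer is yes, and $V\le\tau-4$ if it is no.

There is a polynomial bound $H$ for $|T|$ that does not depend on $G$. In Lemma 2, choose $1/\eta$ and then $G$ to be polynomials that make the error at most 1. By Lemma 1, we can round the data to $O(\log(k+L))$ binary digits and break all ties in doses and outcomes, at a further cost of at most 1. Enlarge $H$ to cover this perturbation. We now have $\mu^*\ge\tau+2$ if the answer is yes, and $\mu^*\le\tau-2$ if it is no.

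Sorting gives the smallest and largest values of the set's statistic. If $\tau$ lies outside this range, the answer is immediate. Otherwise take $I\ge2H$ copies of the set. Give each copy one of the two extreme allocations, so that the observed value satisfies $|t-I\tau|\le2H$.

If the answer is no, then $\mu_u\le t-I$ for all $u$. If it is yes, then $\mu_u\ge t+I$ for some $u$. Hoeffding's inequality gives, respectively,

$$
\bar p\le\exp\{-N/(2nH^2)\},\qquad \bar p\ge1-\exp\{-N/(2nH^2)\}. \tag{8}
$$

The same bounds hold for $\tilde p$, because $\sigma_u^2\le IH^2$ and $1-\Phi(x)\le e^{-x^2/2}$ for $x\ge0$. Taking $I$ to be a sufficiently large polynomial proves Theorem 1. ∎

*Proof of Corollary 2.* A 3-SAT instance on $v$ variables reduces to a numerical matching instance with $k+L=v^{O(1)}$. Use the construction above with $I=2^{\lceil\sqrt v\rceil}$. Then $n$, $H$ and the data are bounded by a power of $\log N$. By (8), an algorithm polynomial in $N$ would decide 3-SAT in time $2^{O(\sqrt v)}$. ∎

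### A.3 Proof of Theorem 2

We reduce from Subset Sum (Garey and Johnson, 1979). Given positive integers $a_1,\dots,a_B$ and $A$, the question is whether some subset sums to $A$. Write $\Sigma=\sum_\ell a_\ell$.

Use Lemma 3 with $f(x)=e^x/(2+e^x)-1/3$. Put $K=\xi A/\gamma$ and $Q=1+\max_\ell a_\ell^2$. For each $\ell$, create

$$
\text{doses }(\ell D,\ \ell D,\ \ell D+K/a_\ell),\qquad\text{outcomes }(\ell Q,\ \ell Q,\ \ell Q+a_\ell^2).
$$

These triples of doses are the blocks, with $\Delta=K$ and $G=D-K$.

For any allocation, $T$ equals $D\sum_\ell\ell\sum_{j\in J_\ell}r_j$ plus a remainder in $[0,W]$, where $W=BK\max_jr_j$. The double sum is an integer. By rearrangement, it is uniquely maximized by the partition that gives block $\ell$ its own triple of outcomes. If $D\ge W$, this partition is therefore optimal in the budget problem.

Under this partition, $T$ increases by $Ka_\ell$ when the highest dose of block $\ell$ goes to its highest outcome. For a given range $d_\ell$, the largest probability of this event is $1/3+f(Kd_\ell/a_\ell)$. Let $\tau_0$ be the expectation when all $d_\ell=0$. Substituting $y_\ell=Kd_\ell/a_\ell$ gives

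$$
V=\tau_0+K\lambda\xi A-K\min_y\Big\{\lambda\Big(\xi A-\sum_\ell a_\ell y_\ell\Big)+\sum_\ell a_\ell h(y_\ell)\Big\}, \tag{9}
$$

where the minimum is over $y\ge0$ with $\sum_\ell a_\ell y_\ell\le\xi A$.

If a subset sums to $A$, the minimum is zero. Otherwise, round each $y_\ell$ to the nearer of $0$ and $\xi$. The rounded weighted sum differs from $\xi A$ by at least $\xi$. Hence either $\xi A-\sum_\ell a_\ell y_\ell\ge\xi/2$, or some $y_\ell$ is at least $\xi/(2\Sigma)$ from $\{0,\xi\}$. By Lemma 3, the minimum in (9) is then at least $c/\Sigma^2$.

In Lemma 2, $W$ does not depend on $D$, and $H$ grows linearly in $D$. We can therefore choose $\eta$ and then $D$, each with polynomially many digits, so that $|\mu^*-V|$ is less than a tenth of the gap $cK/\Sigma^2$. Round the doses at a similar cost, using Lemma 1. Take $\tau$ to be a rational number close to the middle of the gap. ∎

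### A.4 Proof of Theorem 3

**Step 1: A set with two worst cases.** Let $x=(-1,0,0,0,0,1+\omega)$. Take the doses $\delta(x_j+1)$ and the outcomes $r=(-1,s,s,s,s,1)$, where $\delta\le1/3$ is a small constant. Put $b=\gamma\delta/2$ and $\theta_j=\gamma\delta(u_j-1/2)\in[-b,b]$.

Let $X_j$ be the entry of $x$ allocated to unit $j$. The allocation probabilities are proportional to $\exp(\sum_j\theta_jX_j)$. Write $\mu(\theta)$ and $\nu(\theta)$ for the mean and variance of $T_0=\sum_jr_jX_j$.

When $s=\omega=0$,

$$
\mu(\theta)=\frac{\sum_{j<k}(r_k-r_j)\sinh(\theta_k-\theta_j)}{\sum_{j<k}\cosh(\theta_k-\theta_j)} .
$$

Its gradient at zero is $2r/5$. For small $b$, we thus have $\partial_1\mu<0<\partial_6\mu$ throughout the cube, and every maximizer has $\theta_1=-b$ and $\theta_6=b$. On this face, with $P=\sum_{j=2}^5\cosh\theta_j$,

$$
\mu(\theta)=\frac{2\sinh2b+2P\sinh b}{\cosh2b+2P\cosh b+\sum_{2\le j<k\le5}\cosh(\theta_j-\theta_k)} .
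$$

The last sum is at least 6, with equality only when the four middle coordinates agree. With that sum replaced by 6, the ratio has positive derivative in $P$ whenever $\cosh2b<4$. The maximizers are therefore exactly

$$
\theta^-=(-b,-b,-b,-b,-b,b),\qquad\theta^+=(-b,b,b,b,b,b),
$$

and all six partial derivatives are nonzero at both.

It follows that there is $c_0>0$ with the following property. For every function $F$ sufficiently close to this $\mu$ in $C^1$ norm, and every $\theta$, at least one choice of sign satisfies

$$
F(\theta)\le F(\theta^\pm)-c_0\|\theta-\theta^\pm\|_1. \tag{10}
$$

Near the two corners this follows from the derivatives, and elsewhere from compactness.

**Step 2: Tuning the two corners.** Put $D_\mu=\mu(\theta^+)-\mu(\theta^-)$ and $D_\nu=\nu(\theta^+)-\nu(\theta^-)$. Both vanish at $s=\omega=0$, by the symmetry that negates $x$ and $\theta$ and exchanges units 1 and 6.

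Let $X'=X_2+\dots+X_5$. As $b\to0$, the ratios $D_\mu/(2b)$ and $D_\nu/(2b)$ converge to $\operatorname{cov}(T_0,X')$ and to the joint cumulant of $(T_0,T_0,X')$ under uniform allocation. By analyticity, their derivatives in $(s,\omega)$ also converge.

Let $v_2$ and $v_3$ be the second and third central moments of the entries of $x$. Up to constants, $T_0=(1-s)X_6-(1+s)X_1$ and $X'=-X_1-X_6$. For the centered variables, $E(X_1X_6)=-v_2/5$ and $E(X_1^2X_6)=-v_3/5$. The covariance is therefore $8sv_2/5$, and at $s=0$ the cumulant is $-12v_3/5$.

At $\omega=0$ we have $v_2=1/3$ and $\partial_\omega v_3=1/3$. The limiting Jacobian in $(s,\omega)$ is thus triangular, with diagonal entries $8/15$ and $-4/5$.

Fix a small rational $\delta$ for which Step 1 holds and the Jacobian is nonsingular. By the inverse function theorem, $(D_\mu,D_\nu)$ can be given any sufficiently small value. The required $(s,\omega)$ can be computed to any number of digits in polynomial time by the usual contraction iteration.

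**Step 3: The reduction.** Take a Subset Sum instance $a_1,\dots,a_B,A$ with $A\le\Sigma=\sum_ia_i$. For a small constant $c_1$, put $\beta=c_1/B$ and $\eta=c_1/\Sigma$. For each $i$, construct a set as above with

$$
D_\nu=\eta a_i,\qquad D_\mu=-\beta\eta a_i,
$$

and multiply its outcomes by $\beta/\delta$.

The mean $\mu_i$ and variance $\nu_i$ of this set's statistic satisfy $\mu_i+\nu_i=\beta(\mu+\beta\nu)$, up to a constant. This quantity is equal at the two corners. By (10), it is maximized there. Let $\epsilon_i\ge0$ be its shortfall from the maximum.

For the corner supplied by (10), and small $c_1$,

$$
|\nu_i(\theta)-\nu_i(\theta^\pm)|\le C\beta^2\|\theta-\theta^\pm\|_1\le\epsilon_i. \tag{11}
$$

Next add pairs with doses $(0,1)$ and outcomes $(0,w)$, where $w\le w_0$ for a small constant $w_0\le1/2$. Such a pair has $\mu_i+\nu_i=wp+w^2p(1-p)$, where $p$ is at most $p^+=\Gamma/(1+\Gamma)$. Its derivative in $p$ is at least $w/2$. The maximum is therefore at $p^+$, and the variance differs from its value at $p^+$ by at most the shortfall $\epsilon_i$.

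Include pairs with $w=w_02^{-l}$ for $l=0,\dots,l_0$, where $l_0$ is chosen below. Then add pairs with $w=w_0$, and one last pair with $w\le w_0$, so that

$$
V_0+\beta^2\eta A=\kappa^2/4 .
$$

Here $V_0$ is the total variance when the sets of size six are at $\theta^-$ and the pairs are at $p^+$. This is possible for small $c_1$ and $w_0$, and the pairs then supply variance at least $\kappa^2/8$.

Put $K=\kappa^2/4+\sum_i\max(\mu_i+\nu_i)$ and $\epsilon=\sum_i\epsilon_i$. For every $u$,

$$
\mu_u+\kappa\sigma_u=K-\epsilon-(\sigma_u-\kappa/2)^2 .
$$

If a subset sums to $A$, put its sets at $\theta^+$ and the others at $\theta^-$. With the pairs at $p^+$, this attains $K$, and $\sigma_u=\kappa/2$.

If no subset does, (11) and its analogue for pairs give $|\sigma_u^2-\kappa^2/4|\ge\beta^2\eta-\epsilon$. Either $\epsilon$ or $|\sigma_u^2-\kappa^2/4|$ is then at least $\beta^2\eta/2$. Hence $\mu_u+\kappa\sigma_u\le K-g$ for all $u$, where $g=c(\beta^2\eta)^2<\kappa^2$.

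**Step 4: The observed value.** Let $W$ be the sum of the numbers $w$ over all pairs. Their variance contribution gives $W\ge\kappa^2/(2w_0)$. Fix any observed allocations in the sets of size six. These sets contribute $O(c_1)$ to both $T$ and $K$.

To make $t=K-g/2$, the pairs must contribute $p^+W+O(1)$, with a bound that does not depend on $w_0$. This amount lies in $[0,W]$ when $w_0$ is small. Use the larger pairs first and then a binary expansion. Their allocations can match this amount to within $w_02^{-l_0}$. A polynomial $l_0$ therefore gives an observed $t$ within $g/10$ of $K-g/2$.

If the answer is no, then $t-\mu_u>\kappa\sigma_u$ for all $u$, so (2) fails. If it is yes, the maximizer above has

$$
0<\mu_u+\kappa\sigma_u-t<\kappa^2=2\kappa\sigma_u,
$$

so (2) holds. All margins are at least $2g/5$. By Lemma 1, they survive rounding the data to polynomially many digits. ∎

### A.5 Proof of Theorem 4

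We use the following result (Barvinok, 2017, Theorem 1.1 and the accompanying algorithm). Fix $0<\delta\le1$. For every $n$ and $0<\epsilon'<1$, there is a polynomial of degree $O(\log(n/\epsilon'))$ in the entries of an $n\times n$ matrix $A$ that approximates $\log\operatorname{per}A$ within $\epsilon'$ whenever all entries lie in $[\delta,1]$. It can be computed in time $n^{O(\log(n/\epsilon'))}$.

Rescale the scores and outcomes to $[-1,1]$, which changes $1/\epsilon$ by a polynomial factor. It suffices to approximate the attainable moments of each set within $\epsilon/(2N)$. Indeed, we can then round the resulting pairs to multiples of $\epsilon/(4N)$ and add the sets one at a time. Only polynomially many distinct sums arise.

By Lemma 1, we may round the data and restrict $u$ to multiples of $1/Q$, where $Q$ is a sufficiently large polynomial in $N/\epsilon$. With bounded set sizes, direct enumeration proves (ii).

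For (i), consider one set, with link values $y_k$ and scores $m_k$. Define

$$
K(u,\tau)=\log\operatorname{per}\big[\exp(\gamma u_jy_k+\tau r_jm_k)\big]_{j,k}.
$$

The first two derivatives in $\tau$ at zero are the mean and the variance. The third derivative is a third cumulant of a variable bounded by $n$, so it is at most $8n^3$ in absolute value. Finite differences therefore recover both moments to the required accuracy from $K(u,0)$ and $K(u,\pm\tau_0)$, each known within $O(\epsilon')$. Here $1/\tau_0$ and $1/\epsilon'$ are suitable polynomials in $N/\epsilon$.

The matrix entries lie in a fixed compact subinterval of $(0,\infty)$. Replace the exponential by a Taylor polynomial of degree $O(\log(N/\epsilon))$ with relative error at most $\epsilon'/n$. This changes $K$ by $O(\epsilon')$. After dividing the entries by a constant, apply Barvinok's theorem. Average its polynomial over row permutations, which preserves its accuracy.

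For each of the three values of $\tau$, it follows that $K$ is within $O(\epsilon')$ of a polynomial in the pairs $(u_j,r_j)$. This polynomial has degree $D=O(\log^2(N/\epsilon))$ and is invariant under permuting the pairs. By inclusion–exclusion over coinciding indices, any such polynomial is a function of the power sums

$$
\sum_ju_j^{\,a}r_j^{\,b},\qquad a+b\le D .
$$

Two confounders with the same power sums thus have the same moments, to the required accuracy.

On the grid, each power sum is a multiple of $Q^{-D}$ in $[-n,n]$. The number of possible vectors of power sums is at most

$$
(2nQ^D+1)^{(D+1)^2}=\exp\{O(\log^7(N/\epsilon))\}.
$$

Add the units one at a time, retaining one partial confounder for each attainable vector of partial sums. This produces a representative of every attainable final vector within the stated time. Evaluating the three values of $K$ at each representative by Barvinok's algorithm completes the proof. ∎
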